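# On the Rate and the Failure of an Approximate Gauss-Newton Based BFGS Method for Symmetric Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Wei, Yuan and Lian proposed a BFGS method for symmetric equations whose secant vector is a residual difference multiplied by a Rayleigh quotient. We study what this scaling does to the iteration. For a Lipschitz, bounded and uniformly positive definite Jacobian, the method converges globally. With exact gradients and exact line searches, its worst-case root factor is then $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the Jacobian at the solution. For an indefinite linear system in two variables and almost all initial data, the method converges with exact line searches, but converges to a non-solution if every step is too long by a sufficiently small fixed fraction. For small relative excesses asymptotic to $\ell/k$, the threshold is $\ell=1/4$. With the original backtracking search, we give counterexamples to the published global and superlinear convergence theorems.

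**Key words** BFGS method, symmetric equation, Rayleigh quotient, convergence factor, nonconvergence

## 1 Introduction

Consider the system

$$F(x)=0,\quad x\in\mathbb R^n,\tag{1.1}$$

whose Jacobian $F'(x)$ is symmetric, and let $\theta(x)=\frac12\|F(x)\|^2$. Symmetry allows the gradient $\nabla\theta=F'F$ to be approximated by one difference of values of $F$. Li and Fukushima [1] built on this a globally and superlinearly convergent BFGS method whose matrices $B_k$ approximate $F'(x_k)^2$. Gu, Li, Qi and Zhou [2] gave a norm descent version.

Write $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$ and $\delta_k=F_{k+1}-F_k$. The secant vector of Reference [1] is $F(x_k+\delta_k)-F_k$, which costs an additional evaluation. Wei, Yuan and Lian [3] avoid this cost by taking, apart from a regularizing shift,

$$y_k=\frac{\delta_k^Ts_k}{\|s_k\|^2}\,\delta_k.\tag{1.2}$$

They assert that global and superlinear convergence survive. However, for $F(x)=Ax$ with $A$ nonsingular, this vector equals $A^2s_k$ only if $s_k$ is an eigenvector, and its relative error does not decrease with the length of $s_k$. We therefore ask: *when does the method with secant vector (1.2) converge, and how fast?*

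The answer depends on the signs of the eigenvalues.

1. For positive definite Jacobians (Assumption 1), with exact gradients and exact line searches, the worst-case root factor is exactly $(\kappa-1)/(\kappa+1)$ in every dimension, although the Hessian of $\theta$ at the solution has condition number $\kappa^2$ (Theorem 5.1).
2. For every indefinite linear system in two variables and almost all initial data, exact line searches give convergence, and all sufficiently small constant overshoots destroy it. Even asymptotically exact searches can fail (Theorem 4.2).
3. With the backtracking search of Reference [3], every such system of sufficiently small norm has an open set of initial data leading to non-solutions (Theorem 4.3). On a positive definite system, convergence can be merely linear (Section 6). Thus Theorems 4.1 and 5.1 of Reference [3] are false as stated.

Secant vectors with persistent errors have been studied before. Dennis and Walker [4] obtain the rate of a stationary iteration when the secant pairs approach those of one fixed matrix. Here the Rayleigh quotient need not converge, so there may be no such matrix. Xie, Byrd and Nocedal [5] treat bounded noise and prove convergence to a neighborhood of the solution. Our upper bound uses the potential function of Byrd and Nocedal [6], with averaging as in Jin, Jiang and Mokhtari [7]. The new point is that (1.2) makes the term added to the weighted trace equal to one.

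With true gradient differences, BFGS with Wolfe steps converges on smooth strongly convex functions [8], and the classical counterexamples [9, 10] use specially constructed nonconvex functions. In our failures, $\theta$ is a strongly convex quadratic, its gradient is exact, and $\|y_k\|^2/y_k^Ts_k$ is bounded.

Sections 2 and 3 describe the update and the algorithm. Section 4 treats global convergence, Section 5 treats the rate, and Section 6 gives examples.

## 2 The Rayleigh-scaled update

We use two alternative assumptions.

**Assumption 1** $F$ is continuously differentiable on $\mathbb R^n$. Its Jacobian is symmetric, is Lipschitz continuous with constant $L$, and satisfies $mI\preceq F'(x)\preceq MI$ with $m>0$.

In this case (1.1) has a unique solution $x^*$. We put $A=F'(x^*)$ and let $\kappa$ be its condition number.

**Assumption 2** $n=2$ and $F(x)=Ax$, where $A$ is symmetric and $\det A<0$.

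Fix $\mu\ge0$. The full secant vector of Reference [3] is given by

$$a_k=\mu\frac{|F_{k+1}^T\delta_k|}{\|s_k\|},\qquad \bar\delta_k=\delta_k+a_ks_k,\qquad y_k=\frac{\bar\delta_k^Ts_k}{\|s_k\|^2}\bar\delta_k .$$

Reference [3] introduces $\mu$ as a constant, and varies it with $k$ in its experiments. We treat constant $\mu$. The Rayleigh quotient cancels in the BFGS formula, which becomes

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\bar\delta_k\bar\delta_k^T}{\|s_k\|^2}.\tag{2.1}$$

If $B_k\succ0$, then $B_{k+1}\succ0$ unless $\bar\delta_k^Ts_k=0$. We call this event a *breakdown*. It cannot occur under Assumption 1.

**Lemma 2.1** Let $A$ be symmetric and nonsingular, and let $B_k,B_{k+1}\succ0$ satisfy (2.1). Put

$$C_k=A^{-1}B_kA^{-1},\qquad v_k=\frac{As_k}{\|As_k\|},\qquad u_k=\frac{A^{-1}\bar\delta_k}{\|s_k\|}.$$

Let $\hat\vartheta_k$ be the angle between $v_k$ and $C_kv_k$, and let $\psi(C)=\operatorname{tr}C-\ln\det C$. Then

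$$\psi(C_{k+1})\le\psi(C_k)+\|u_k\|^2-1-\ln(u_k^Tv_k)^2+\ln\cos^2\hat\vartheta_k.\tag{2.2}$$

**Proof** Formula (2.1) gives

$$C_{k+1}=C_k-\frac{C_kv_kv_k^TC_k}{v_k^TC_kv_k}+u_ku_k^T.$$

Put $t=\|C_kv_k\|^2/v_k^TC_kv_k$, so that $v_k^TC_kv_k=t\cos^2\hat\vartheta_k$. The trace changes by $\|u_k\|^2-t$, and the determinant is multiplied by $(u_k^Tv_k)^2/(t\cos^2\hat\vartheta_k)$. Now use $t-\ln t\ge1$. ∎

If $\bar\delta_k=As_k$, then $\|u_k\|=1$, and only the angle between $s_k$ and $As_k$ remains as a loss in (2.2).

We also need the following consequence of Theorem 2.1 in Reference [6].

**Lemma 2.2** Let BFGS matrices be generated from $B_0\succ0$ by pairs for which $y_k^Ts_k/\|s_k\|^2$ has a positive lower bound and $\|y_k\|^2/y_k^Ts_k$ is bounded. Then there are $c_1,c_2>0$ such that, for every $k$, at least half of the indices $j<k$ satisfy

$$\|B_js_j\|\le c_1\|s_j\|,\qquad s_j^TB_js_j\ge c_2\|s_j\|^2.\tag{2.3}$$

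## 3 The statement of the algorithm

Put $g_k=\nabla\theta(x_k)$. The first procedure below is the derivative-free search of References [2, 3]. The second uses exact gradients, and so isolates the effect of the update.

**Procedure 1** Fix $\beta\in(0,1)$ and $\sigma_1,\sigma_2>0$. Put $q_k(t)=[F(x_k+tF_k)-F_k]/t$, and consider the test

$$\theta(x_k+td)-\theta(x_k)\le-\sigma_1\|td\|^2-\sigma_2\|tF_k\|^2.\tag{3.1}$$

Find the least integer $i\ge0$ for which $t=\beta^i$ and $d=-B_k^{-1}q_k(t)$ pass the test. Call this direction $d_k$, and put $q_k=q_k(\beta^i)$. If $i=0$, take $\alpha_k=1$. Otherwise let $\alpha_k$ be the largest of $\beta,\dots,\beta^i$ that passes with $d=d_k$.

The search is finite when $g_k\ne0$. Indeed, as $t\to0$, the left side of (3.1) is $-t\,g_k^TB_k^{-1}g_k+o(t)$ and the right side is $O(t^2)$.

**Procedure 2** Fix a tolerance $\varepsilon\in[0,1)$. Put $q_k=g_k$ and $d_k=-B_k^{-1}g_k$. If $\varepsilon=0$, let $\alpha_k$ minimize $\theta(x_k+\alpha d_k)$ over $\alpha>0$. If $\varepsilon>0$, fix $0<\sigma<\min\{\varepsilon,1/2\}$ and take any $\alpha_k>0$ satisfying the strong Wolfe conditions

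$$\theta(x_{k+1})\le\theta(x_k)+\sigma\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\varepsilon|g_k^Td_k|.\tag{3.2}$$

**Algorithm 1**

*Step 0* Take $x_0\in\mathbb R^n$ and $B_0\succ0$, select one of the two procedures, and set $k=0$.

*Step 1* If $F_k=0$, stop. Otherwise compute $d_k$ and $\alpha_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 2* Form $B_{k+1}$ by (2.1), increase $k$ by one, and return to Step 1.

**Properties for linear systems** Let $F(x)=Ax$ with $A$ symmetric and nonsingular. Both procedures then give $d_k=-B_k^{-1}g_k$, where $g_k=A^2x_k$. Let $\omega_k$ be the ratio of $\alpha_k$ to the exact steplength, and let $\vartheta_k$ be the angle between $-F_k$ and $As_k$. Then

$$\|As_k\|=\omega_k\|F_k\|\cos\vartheta_k,\qquad \|F_{k+1}\|^2=\bigl[1-\omega_k(2-\omega_k)\cos^2\vartheta_k\bigr]\|F_k\|^2.\tag{3.3}$$

Conditions (3.2) read $\omega_k\le2(1-\sigma)$ and $|\omega_k-1|\le\varepsilon$. Hence every positive tolerance admits all $\omega_k$ near 1.

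If a subspace contains $x_0$ and is invariant under $A$ and $B_0$, then the run stays in it and coincides with the run for the restricted matrices.

**Lemma 3.1** Let $n=2$ and $F(x)=Ax$ with $A$ symmetric and nonsingular. Let all $\omega_k=1$ and $d_0^TAd_0\ne0$. Denote by $\phi\in[0,\pi/2)$ the angle between the lines through $d_0$ and $Ad_0$. Then there is no breakdown and, until termination,

$$\|F_{k+1}\|=\|F_k\|\sin\phi\qquad(k\ge1).$$

**Proof** Suppose that the lines through $d_k$ and $Ad_k$ make the angle $\phi$. Exactness gives $F_{k+1}\perp Ad_k$. Thus $a_k=0$, and $y_k$ is a nonzero multiple of $Ad_k$. Since $B_{k+1}s_k=y_k$, we have $d_{k+1}^Ty_k=-g_{k+1}^Ts_k=0$.

Therefore $d_{k+1}\perp Ad_k$ and $Ad_{k+1}\perp d_k$. In the plane, it follows that the lines through $d_{k+1}$ and $Ad_{k+1}$ again make the angle $\phi$, and that $F_{k+1}$ is parallel to $d_{k+1}$. So $\vartheta_{k+1}=\phi$, and (3.3) applies. ∎

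In this special case the method becomes, after one step, the classical minimal residual iteration [11, Section 5.3].

## 4 Global convergence analysis

For positive definite Jacobians, a standard argument in the manner of References [2, 6] applies.

**Theorem 4.1** Let Assumption 1 hold. With either procedure, Algorithm 1 terminates at $x^*$ or converges to it R-linearly.

**Proof** The norms $\|F_k\|$ decrease, so $0\le a_k\le\mu M\|F_0\|$. Hence

$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge m^2,\qquad \frac{\|y_k\|^2}{y_k^Ts_k}=\frac{\|\bar\delta_k\|^2}{\|s_k\|^2}\le M^2(1+\mu\|F_0\|)^2,$$

and Lemma 2.2 applies. Let $k$ be an index satisfying (2.3). Since $\|q_k\|\ge m\|F_k\|$, we have

$$m\|F_k\|\le c_1\|d_k\|,\qquad -q_k^Td_k\ge c_2\|d_k\|^2.\tag{4.1}$$

For Procedure 1, we use $\|q_k-g_k\|\le\frac12L\beta^i\|F_k\|^2$ and

$$\theta(x_k+s)-\theta(x_k)\le g_k^Ts+\tfrac12(M^2+L\|F_0\|)\|s\|^2 .$$

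Together with (4.1), these give a constant $c_3$ such that

$$\theta(x_k+td_k)-\theta(x_k)\le(-c_2t+c_3t^2)\|d_k\|^2\qquad(t\ge\beta^i).$$

So there is $\bar t>0$, independent of $k$, such that $d_k$ passes (3.1) whenever $\beta^i\le t\le\bar t$. If $\alpha_k<\beta$, then $\alpha_k/\beta$ was rejected. Thus $\alpha_k\ge\beta\min\{1,\bar t\}$ in all cases, and (3.1) reduces $\theta$ by a fixed fraction.

For Procedure 2 with $\varepsilon>0$, we have

$$(1-\varepsilon)c_2\|d_k\|^2\le(g_{k+1}-g_k)^Td_k\le(M^2+L\|F_0\|)\alpha_k\|d_k\|^2.$$

So $\alpha_k$ is bounded below, and (3.2) and (4.1) again reduce $\theta$ by a fixed fraction. An exact step does at least as well as a Wolfe step.

Such reductions occur at half of the indices or more, and $m\|x_k-x^*\|\le\|F_k\|$. ∎

We now turn to Assumption 2. Choose independent unit vectors $e,e'$ with $e^TAe=e'^TAe'=0$ and $e^TAe'=-\lambda<0$. Replacing $(A,B_0,\mu)$ by $(A/\lambda,B_0/\lambda^2,\lambda\mu)$ does not change the iterates belonging to a given sequence $\{\omega_k\}$. We may therefore take $\lambda=1$.

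Put $\tau=e^Te'$ and $p(t)=e+te'$. For $P=[e,e']$ we have $P^TA^2P=(P^TAP)(P^TP)^{-1}(P^TAP)$. Hence

$$p(t)^TAp(t')=-(t+t'),\qquad p(t)^TA^2p(t')=\frac{1-\tau(t+t')+tt'}{1-\tau^2}.$$

The vectors $p(\pm1)$ are orthogonal and $A$-conjugate, so they are eigenvectors. Define

$$N(t)=\|p(t)\|^2,\qquad K(t)=\frac{e'^TA^2p(t)}{\|Ap(t)\|^2},\qquad G(t)=1-2tK(t)=\frac{1-t^2}{1-2\tau t+t^2}.$$

We describe a run by numbers $\gamma_k,\nu_k,\xi_k,b_k$ such that

$$d_k\parallel p(\gamma_k),\qquad g_k^Tp(t)=\nu_k(t-\xi_k),\qquad b_k=\xi_{k+1}-\gamma_k .$$

Consider the state just after step $k$. Write $\nu=\nu_{k+1}$, $\xi=\xi_{k+1}$ and $\omega=\omega_{k+1}$. Omit the index $k$ from the other quantities, and mark their successors by $+$. Put

$$a=\frac{\mu|\nu b|}{\sqrt{N(\gamma)}},\qquad r=1-a\,p(\gamma)^Te',\qquad c=\frac{2\gamma-aN(\gamma)}{r},\qquad h=\frac{r^2}{N(\gamma)}.\tag{4.2}$$

Here $a=a_k$, and $p(\gamma)^T(A+aI)p(t)=-r(t-\gamma+c)$. In our applications $r$ is near 1, so breakdown means $c=0$.

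The first two terms of (2.1) form a positive semidefinite matrix of rank one that annihilates $p(\gamma)$. Consequently there is $w=w_k>0$ such that

$$p(t)^TB_{k+1}p(t)=h\left[\frac{(t-\gamma)^2}{w}+(t-\gamma+c)^2\right].\tag{4.3}$$

**Lemma 4.1** Suppose that $\nu$, $r$, $c$ and $\Delta=b+w(b+c)$ are nonzero. Then

$$\gamma_+=\gamma-c+\frac{cb}{\Delta},\qquad \hat b:=\xi-\gamma_+=\frac{b^2+w(b+c)^2}{\Delta},\tag{4.4}$$

$$s_{k+1}=\frac{\omega\nu\hat b\;p(\gamma_+)}{\|Ap(\gamma_+)\|^2},\qquad \nu_+=\nu\bigl[1+\omega\hat bK(\gamma_+)\bigr].\tag{4.5}$$

If $\nu_+$ and $r_+$ are also nonzero, then

$$\nu_+b_+=(1-\omega)\nu\hat b,\qquad w_+=\frac{h_+}{h}\,\frac{w\hat b}{\Delta}.\tag{4.6}$$

**Proof** Since $g_{k+1}^Tp(\xi)=0$, the vector $d_{k+1}$ is $B_{k+1}$-conjugate to $p(\xi)$. Polarizing (4.3) gives

$$(\gamma_+-\gamma)b+w(\gamma_+-\gamma+c)(b+c)=0,$$

and (4.4) follows. The formula for $s_{k+1}$ is the definition of $\omega$. Taking the inner product of $g_{k+2}=g_{k+1}+A^2s_{k+1}$ with $e'$ and with $p(\gamma_+)$ gives $\nu_+$ and $\nu_+b_+$.

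Finally, $h_+/w_+$ is the Schur complement $\det(P^TB_{k+1}P)/p(\gamma_+)^TB_{k+1}p(\gamma_+)$. By (4.3) and (4.4), its numerator is $h^2c^2/w$ and its denominator is $hc^2\hat b/\Delta$. ∎

Call $(x_0,B_0)$ *regular* if $d_0^TAd_0\ne0$, and $d_0$ is neither an eigenvector of $A$ nor parallel to $x_0$. For any $B_0$ that is not a multiple of $A^2$, this excludes at most six lines of starting points. By Lemma 3.1, the exact run from a regular pair is infinite and converges linearly to the solution.

**Theorem 4.2** Let Assumption 2 hold, let $(x_0,B_0)$ be regular, and let $\zeta\in(0,1)$. There are $\bar\varepsilon,C>0$, depending on these data and on $\mu$, with the following property. Every run with $\omega_k=1+\varepsilon_k$, $0\le\varepsilon_k\le\bar\varepsilon$, is infinite, has no breakdown, and satisfies

$$C^{-1}\exp\{-2(1+\zeta)S_k\}\le\cos\vartheta_k\le C\exp\{-2(1-\zeta)S_k\},\qquad S_k=\sum_{j<k}\varepsilon_j.\tag{4.7}$$

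In particular:

(1) If $\inf_k\varepsilon_k>0$, then $x_k$ converges to a point that is not a solution.

(2) Given $\ell\ge0$ with $\ell\ne1/4$, the bound $\bar\varepsilon$ can be chosen so that every such run with $k\varepsilon_k\to\ell$ converges to the solution if $\ell<1/4$, and has $\inf_k\|F_k\|>0$ if $\ell>1/4$.

**Proof** By regularity, we can interchange $e$ and $e'$ if necessary so that $0<|\gamma_0|<1$. Fix $\Gamma\in(|\gamma_0|,1)$. Choose $\Lambda\ge1$ such that $N$ and $G$ lie in $[\Lambda^{-1},\Lambda]$ on $[-\Gamma,\Gamma]$. Let $\eta>0$ be small and let $\bar\varepsilon\le\eta$. Constants in $O(\cdot)$ depend only on $A$ and $\Gamma$.

We shall show that, from some index $k_0$ on,

$$\nu c\ne0,\quad 0<|\gamma|\le\Gamma,\quad \frac1{2\Lambda^2}\le w\le2\Lambda^2,\quad 0\le z:=\frac bc\le2\Lambda\varepsilon_k.\tag{4.8}$$

*The first index.* On the exact run, Lemma 4.1 gives

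$$a=b=0,\quad c=2\gamma,\quad \gamma_+=-\gamma,\quad \hat b=-c_+,\quad \nu_+=\nu G(\gamma_+),\quad w_+=\frac{N(\gamma)}{N(\gamma_+)}.$$

Choose $k_0\ge1$ such that $\mu\|A\|\|F_{k_0}\|<\eta$ on this run. The first $k_0+1$ steps depend continuously on $\varepsilon_0,\dots,\varepsilon_{k_0}$. By (4.6),

$$z_+=\varepsilon_{k+1}\cdot\frac{-\nu\hat b}{\nu_+c_+},$$

and the last factor equals $1/G(\gamma_+)$ on the exact run. Thus, for small $\bar\varepsilon$, (4.8) holds at $k_0$ and $|\gamma_{k_0}|\ge|\gamma_0|/2$. Since $\|F_j\|$ decreases, we also have $\mu\|g_j\|\le\eta$ for all $j\ge k_0$.

*The induction.* Assume (4.8). Since $a\le\eta$, Formula (4.2) gives $r=1+O(\eta)$ and $c=O(1)$. It then gives $c-2\gamma=O(a)=O(\eta z|c|)$, so that

$$c=2\gamma\,[1+O(\eta z)].$$

Also $\Delta=cw[1+O(\eta)]$. Formula (4.4) now yields

$$\gamma_+=-\gamma\Bigl\{1-\frac{2z}{w}[1+O(\eta)]\Bigr\},\qquad \hat b=-2\gamma_+[1+O(\eta)].\tag{4.9}$$

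In particular, $0<|\gamma_+|\le|\gamma|$. By (4.5) and (4.6),

$$\frac{\nu_+}{\nu}=G(\gamma_+)+O(\eta),\qquad b_+=\frac{2\gamma_+\varepsilon_{k+1}}{G(\gamma_+)}[1+O(\eta)].$$

Hence $a_+=O(\eta|\gamma_+|)$ and $c_+=2\gamma_+[1+O(\eta)]$. It follows that

$$z_+=\frac{\varepsilon_{k+1}}{G(\gamma_+)}[1+O(\eta)],\qquad w_+=\frac{N(\gamma)}{N(\gamma_+)}[1+O(\eta)].\tag{4.10}$$

For small $\eta$, this proves (4.8) at $k+1$. So the run neither terminates nor breaks down.

*The drift.* For $k>k_0$, Formulae (4.9) and (4.10) give

$$\ln\left|\frac{\gamma_{k+1}}{\gamma_k}\right|=-2\varepsilon_k\,\frac{N(\gamma_k)}{N(\gamma_{k-1})G(\gamma_k)}\,[1+O(\eta)].\tag{4.11}$$

The fraction on the right is at least $\Lambda^{-3}$. Therefore $\varepsilon_k|\gamma_k|=O(|\gamma_k|-|\gamma_{k+1}|)$, and $\sum_{k>k_0}\varepsilon_k|\gamma_k|=O(1)$.

The same fraction is $1+O(|\gamma_k|)$, because $N(0)=G(0)=1$ and $|\gamma_{k-1}|\le2|\gamma_k|$. Summing (4.11), we find that $\ln|\gamma_k|$ differs from $-2[1+O(\eta)]S_k$ by a quantity bounded independently of $k$ and of $\{\varepsilon_j\}$.

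For $k>k_0$ the numbers $\xi_k$ are bounded, so $|\nu_k|$ is comparable to $\|g_k\|$, and hence to $\|F_k\|$. By (4.9),

$$\cos\vartheta_k=\frac{|\nu_k(\xi_k-\gamma_k)|}{\|F_k\|\,\|Ap(\gamma_k)\|}$$

is comparable to $|\gamma_k|$. Taking $\eta$ small in terms of $\zeta$ proves (4.7). The indices $k\le k_0$ are covered by continuity.

*The consequences.* By (3.3), $F_k\to0$ if and only if $\sum\cos^2\vartheta_k=\infty$. In case (1), $\cos\vartheta_k$ decays geometrically. Thus $\sum\|s_k\|<\infty$ and $\lim\|F_k\|>0$. In case (2), $S_k=(\ell+o(1))\ln k$. It suffices to choose $\zeta$ so that the numbers $4\ell(1\pm\zeta)$ lie on the same side of 1. ∎

The next theorem treats short steps and applies to the original search.

**Theorem 4.3** Let Assumption 2 hold. There is an open set of pairs $(x_0,B_0)$, containing pairs with $x_0$ arbitrarily near the solution, from which every run with $0<\omega_k\le2/3$ converges without breakdown to a non-solution. If $\|A\|^2\le\sigma_1$, every step of Procedure 1 satisfies $\omega_k\le2/3$.

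**Proof** For the last assertion, with $A$ not yet normalized, (3.1) gives

$$\Bigl(\frac1{\omega_k}-\frac12\Bigr)\|As_k\|^2=\theta(x_k)-\theta(x_{k+1})\ge\sigma_1\|s_k\|^2\ge\|As_k\|^2.$$

Now normalize $A$ and take $\eta>0$ small. Constants in $O(\cdot)$ depend only on $A$. Consider the open set defined by

$$\nu_0>0,\qquad\mu\|A\|\|F_0\|<\eta,\qquad\frac\eta3<\gamma_0<\frac\eta2,\qquad\frac{2\eta}3<\xi_0<\eta,$$

$$e'^T\Bigl(B_0-\frac{B_0d_0d_0^TB_0}{d_0^TB_0d_0}\Bigr)e'>100.$$

To obtain members of this set, prescribe $\gamma_0$, $\xi_0$ and an arbitrarily small $\nu_0>0$. Since $g_0^Tp(\gamma_0)<0$, there is a positive definite matrix mapping $p(\gamma_0)$ to $-g_0$. Take $B_0$ to be a large multiple of it.

Throughout the run, $\mu\|g_j\|\le\eta$. We prove by induction that

$$\nu>0,\qquad 0<\gamma<\xi\le\eta,\qquad c>0,\qquad R:=\frac{w(b+c)}b\le\frac12.\tag{4.12}$$

First observe that, whenever $\gamma_+$ and $\hat b$ lie in $(0,\eta]$, the step formulae in (4.5) and (4.6) give

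$$\frac{\nu_+}\nu=1+O(\omega\hat b),\qquad \xi-\xi_+=\omega\hat b\,[1+O(\eta)],\qquad b_+\ge\Bigl[\frac13-O(\eta)\Bigr]\hat b.\tag{4.13}$$

These formulae also apply to the initial step, with $\hat b=\xi_0-\gamma_0>\eta/6$. Thus $b_0>\eta/24$. Moreover, $c_0=2\gamma_0+O(\eta^2)\in(0,2\eta)$ and $w_0<[1+O(\eta)]/100$. So $R_0<0.49+O(\eta)$, and (4.12) holds at $k=0$.

Assume (4.12). Then $r$ and $h$ are $1+O(\eta)$, and $\Delta=b(1+R)$. By (4.4),

$$\gamma-\gamma_+=\frac{cR}{1+R}\in\Bigl(0,\frac c3\Bigr].$$

Since $cr\le2\gamma$, we obtain $0<\gamma_+<\gamma$. Hence (4.13) applies, and gives $\nu_+>0$ and $\gamma_+<\xi_+<\xi$.

To control $c_+$, put $f(t)=2t-\mu\nu(\xi-t)\sqrt{N(t)}$. By (4.2) and (4.6),

$$cr=f(\gamma),\qquad f(\gamma_+)\le c_+r_+\le2\gamma_+.$$

On $[0,\eta]$ we have $f'=2+O(\eta)$. Also $2\gamma=cr+O(\eta b)$ and $r_+=1+O(\eta)$. Consequently

$$0<\Bigl[\frac{1-R}{1+R}-O(\eta)\Bigr]c\le c_+\le\frac{1-R}{1+R}\,c+O(\eta)(b+c).$$

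Using (4.6), (4.13) and $wc/b=R-w$, we find

$$w_+=\frac{R^2+w}{(1+R)^2}+O(\eta),\qquad \frac{w_+c_+}{b_+}\le\frac{3(1-R)(R-w)}{(1+R)^2}+O(\eta).$$

The sum of the left sides is $R_+$. In the sum of the right sides, the coefficient of $w$ is negative. Therefore

$$R_+\le\frac{3R-2R^2}{(1+R)^2}+O(\eta)=\frac9{20}-\frac{(3-7R)^2}{20(1+R)^2}+O(\eta)\le\frac12.$$

This completes the induction.

Since $\xi_k$ remains positive, (4.13) shows that the sum of $\omega\hat b$ over all steps is at most $2\eta$. Hence $\nu_k$ has a positive limit, and $\sum\|s_k\|<\infty$ by (4.5). The limit $\bar x$ of the iterates satisfies $e'^TA^2\bar x>0$, so it is not a solution. ∎

**Corollary 4.1** Let $F(x)=Ax$, where $A$ is symmetric and nonsingular of any order $n$.

(1) Let $\mu=0$, and use Procedure 2 with any tolerance $\varepsilon>0$. All runs without breakdown converge to the solution if and only if $A$ is definite.

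(2) Suppose that $A$ has exactly two distinct eigenvalues, of opposite signs and different moduli. Then the conclusions of Theorem 4.2 hold for $B_0=I$ and almost every $x_0\in\mathbb R^n$.

**Proof** For $\mu=0$, replacing $F$ by $-F$ does not change the iteration. So Theorem 4.1 covers both definite cases. If $A$ is indefinite, apply Theorem 4.2 in an invariant plane on which $A$ is indefinite, with a block diagonal $B_0$.

For (2), use the invariant plane spanned by $x_0$ and $Ax_0$. The restricted pair is regular unless $x_0$ is an eigenvector or $x_0^TA^5x_0=0$. ∎

**Remarks** These linear systems satisfy the assumptions of Reference [3], and the limits found above are not stationary for $\theta$. Theorem 4.3 therefore contradicts Theorem 4.1 there. The step that fails in Reference [3] is the lower bound on $y_k^Ts_k/\|s_k\|^2$ in its Lemma 4.1. In our runs the directions approach the line through $e$, on which $s^TAs=0$.

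## 5 Convergence rate analysis

**Theorem 5.1** Let Assumption 1 hold, and use Procedure 2 with tolerance $\varepsilon\in[0,1)$. For every $x_0$, $B_0\succ0$ and $\mu\ge0$, an infinite run satisfies

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\left[1-(1-\varepsilon^2)\frac{4\kappa}{(1+\kappa)^2}\right]^{1/2}.\tag{5.1}$$

For $\varepsilon=0$ the bound equals $(\kappa-1)/(\kappa+1)$. For every $A\succ0$ with $\kappa>1$, this value is attained by a run on $F(x)=Ax$.

**Proof** By Theorem 4.1, $x_k\to x^*$. Thus $a_k\to0$, and both $\delta_k$ and $\bar\delta_k$ equal $As_k+o(\|s_k\|)$. In the notation of Lemma 2.1,

$$u_k=s_k/\|s_k\|+o(1).$$

Put $\chi=4\kappa/(1+\kappa)^2$. The Kantorovich inequality states that $(s^TAs)^2\ge\chi\|s\|^2\|As\|^2$ for all $s$. Hence (2.2) becomes

$$\psi(C_{k+1})\le\psi(C_k)-\ln\chi+\ln\cos^2\hat\vartheta_k+o(1).$$

Since $\psi>0$, summation and the arithmetic-geometric mean inequality give

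$$\liminf_{k\to\infty}\frac1k\sum_{j<k}\cos^2\hat\vartheta_j\ge\chi.\tag{5.2}$$

The vector $C_kv_k$ is a positive multiple of $-A^{-1}g_k=-F_k+o(\|F_k\|)$. Therefore

$$|F_k^Tv_k|=[\cos\hat\vartheta_k+o(1)]\,\|F_k\|.$$

The second condition in (3.2) holds also for $\varepsilon=0$. Together with $\|F_{k+1}\|\le\|F_k\|$, it implies

$$|F_{k+1}^Tv_k|\le\varepsilon|F_k^Tv_k|+o(\|F_k\|).$$

The vectors $F_k$ and $F_{k+1}$ have the same component orthogonal to $\delta_k$, and $\delta_k/\|\delta_k\|=v_k+o(1)$. It follows that

$$\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\le1-(1-\varepsilon^2)\cos^2\hat\vartheta_k+o(1).$$

A second use of the arithmetic-geometric mean inequality gives

$$\left(\frac{\|F_k\|}{\|F_0\|}\right)^{2/k}\le1-\frac{1-\varepsilon^2}{k}\sum_{j<k}\cos^2\hat\vartheta_j+o(1).$$

With (5.2), this proves (5.1).

For sharpness, let $\lambda_1<\lambda_n$ be the extreme eigenvalues of $A$, with unit eigenvectors $e_1,e_n$. Take $B_0=I$ and

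$$d_0=\sqrt{\lambda_n}\,e_1+\sqrt{\lambda_1}\,e_n,\qquad x_0=-A^{-2}d_0.$$

The run stays in the plane of $e_1$ and $e_n$. Since $d_0$ is not parallel to $x_0$, we have $F_1\ne0$. The angle $\phi$ between $d_0$ and $Ad_0$ satisfies $\cos^2\phi=\chi$. By Lemma 3.1, every subsequent residual ratio is exactly $(\kappa-1)/(\kappa+1)$. ∎

**Remarks** Steepest descent on $\theta$ with exact searches has worst-case factor $(\kappa^2-1)/(\kappa^2+1)$. In the worst case, then, the update (2.1) undoes the squaring of the condition number and gains nothing further. Its factor is that of the minimal residual iteration.

## 6 Numerical examples

The following computations are exact. In Problems 1 and 2 we use Procedure 1 with $\beta=0.1$ and $\sigma_1=\sigma_2=10^{-5}$.

**Problem 1** Let $\mu\ge0$ be arbitrary and let $F(x)=Ax$, with

$$A=\begin{pmatrix}1&3\\3&10\end{pmatrix},\qquad B_0=\begin{pmatrix}1&3\\3&9.1\end{pmatrix},\qquad x_0=\begin{pmatrix}10\\-3\end{pmatrix}.$$

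**Table 1** The first two iterations for Problem 1

| $k$ | $F_k$ | $d_k$ | $F(x_k+d_k)$ | $\alpha_k$ | $F_{k+1}$ | $y_k$ |
|---|---|---|---|---|---|---|
| 0 | $(1,0)$ | $(-1,0)$ | $(0,-3)$ | $0.1$ | $(0.9,-0.3)$ | $(-0.1,-0.3)$ |
| 1 | $(0.9,-0.3)$ | $(-9,3)$ | $(0.9,2.7)$ | $0.1$ | $(0.9,0)$ | $(0,0.03)$ |

In both iterations $F_{k+1}^T\delta_k=0$ and $y_k=B_0s_k$. So the shift vanishes and the matrix does not change. Since (3.1) is homogeneous, $x_{k+2}=0.9x_k$ for all $k$.

The convergence is only linear, and the unit step is never accepted. This contradicts Theorem 5.1 of Reference [3], whose supporting estimate (5.8) inverts the rank-one matrix $s_ks_k^T$.

**Problem 2** Let $\mu=0$, $A=\operatorname{diag}(6,10)$, $B_0=8A$ and $F_0=(1,1)^T$. Then $B_k=B_0$, $d_k=-F_k/8$, every unit step is accepted, and

$$F_k=4^{-k}\bigl(1,(-1)^k\bigr)^T.$$

Thus the factor $(\kappa-1)/(\kappa+1)=1/4$ also occurs with unit steps.

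**Problem 3** Let $A=\operatorname{diag}(2,-1)$, $B_0=I$ and $x_0=(1,1)^T$. This pair is regular. With exact searches, each step after the first multiplies $\|F_k\|$ by $12/\sqrt{1105}\approx0.361$. By Theorem 4.2, for every sufficiently small $\varepsilon>0$, steps equal to $1+\varepsilon$ times the exact step lead to a non-solution.

Two questions remain open for general indefinite matrices of order $n\ge3$. We do not know whether exact line searches always give convergence in the absence of breakdown, or whether failure with inexact searches occurs on an open set of pairs $(x_0,B_0)$.
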